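# Lipschitz and Sobolev selections of paraconvex set-valued maps and smoothness of the target Banach space

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G$ be a Lipschitz set-valued mapping from a ball of $\mathbb R^n$ into a Banach space $Y$, with nonempty closed values, which is paraconvex with modulus $\omega$ in the original sense of Rolewicz. First, we prove that $G$ has local Lipschitz selections if $Y$ has an equivalent 2-uniformly smooth norm and $\int_0^1\omega(t)^2\,dt/t<\infty$. The proof rests on a new renorming of the space of linear operators from $\mathbb R^n$ to $Y$. For $p$-uniformly smooth $Y$, the condition $\int_0^1\omega(t)^p\,dt/t<\infty$ gives local Sobolev selections. Then we construct counterexamples for $n\ge2$. Together these results identify the moduli that guarantee Lipschitz selections, for every infinite dimensional 2-uniformly smooth space and every space of trivial type. They also identify the moduli that guarantee Sobolev selections, for every $L_p[0,1]$ with $1\le p\le\infty$.

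**MSC:** 49J53; 54C65; 46B20

**Keywords:** paraconvex set-valued mapping; prederivative; Lipschitz selection; uniformly smooth space; Dini condition

## 1 Introduction

Let $G:X\rightrightarrows Y$ be a set-valued mapping between Banach spaces. A selection of $G$ is a single-valued mapping $f$ with $f(x)\in G(x)$ for all $x$. Regular selections make single-valued analysis available in control problems, parametric constraint systems and set optimization.

Prederivatives were introduced by Ioffe [1] and were studied for set-valued mappings by Pang [2]. Gaydu, Geoffroy and Marcelin [3] constructed them for convex set-valued mappings. Huang and Ning [4] treated $\gamma$-paraconvex mappings into an arbitrary Banach space. Under a boundedness assumption, they obtained strict prederivatives of the form $L\|\cdot\|B_Y$, that is, Lipschitz continuity. Such a prederivative lets us move each point of $G(x)$ into $G(u)$ at a cost proportional to $\|x-u\|$. It does not say whether these moves fit together into one Lipschitz selection.

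If $\dim Y<\infty$, the Steiner point gives Lipschitz selections of Lipschitz mappings with compact convex values, and Artstein [5] proved an extension theorem for such selections. Shvartsman [6] and Fefferman and Shvartsman [7] developed the theory for values of bounded dimension in a Banach space. Their constants depend on that dimension. For infinite dimensional values, Lipschitz selections may fail to exist; see [8, 9] and the example of Tsar'kov discussed in [10]. Messerschmidt [11] obtained selections that are pointwise Lipschitz on a dense set. This leaves two questions. How much paraconvexity is needed for a Lipschitz selection when the values are infinite dimensional? How does the answer depend on $Y$?

In this paper, $X=\mathbb R^n$. We consider Lipschitz mappings whose defect of convexity at scale $t$ is at most $t\omega(t)$, and we call $\omega$ *$p$-Dini* if $\int_0^1\omega(t)^p\,dt/t<\infty$. For $n\ge2$, the table gives the conditions on $\omega$ under which all such mappings have local selections. Every entry except the one marked $(*)$ is necessary and sufficient.

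| Target $Y$ | Lipschitz selection | Sobolev selection |
|---|---|---|
| Infinite dimensional and 2-uniformly smooth, e.g. $L_p$, $2\le p<\infty$ | 2-Dini | 2-Dini |
| $L_p$, $1<p<2$ | $(*)$ 1-Dini is sufficient, $p$-Dini is necessary | $p$-Dini |
| Trivial type, e.g. $L_1$, $L_\infty$, $c_0$ | 1-Dini | 1-Dini |

The main result is the existence of Lipschitz selections in the first row. We correct an approximate selection scale by scale, choosing each correction so that the norm of the derivative does not change to first order. This idea comes from Uchiyama's constructive proof of the Fefferman–Stein decomposition [12]. The difficulty here is that the correction must also land in $G(x)$. It is resolved by a new equivalent norm on the space of derivatives (Theorem 3.1). The 1-Dini and Sobolev statements need only the usual mollification estimates. The counterexamples show that the necessary exponent is governed by the spaces $\ell_p^k$ contained in $Y$.

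## 2 Preliminaries

Throughout, $X=\mathbb R^n$ has the Euclidean norm $|\cdot|$, the standard basis $e_1,\dots,e_n$ and the closed unit ball $B$. The space $Y$ is a real Banach space with closed unit ball $B_Y$. The letters $c$ and $C$ denote positive constants which may change from line to line.

**Definition 2.1** A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ such that $\omega(t)/t$ is nonincreasing for $t>0$. It is *$p$-Dini* if $\int_0^1\omega(t)^p\,dt/t<\infty$.

**Definition 2.2** Let $U\subseteq X$ be convex, $L>0$, and $\omega$ a modulus. We say that $G$ is *of class $(L,\omega)$ on $U$* if it has nonempty closed values on $U$ and, for all $x,u\in U$ and $\theta\in[0,1]$,
$$G(x)\subseteq G(u)+L|x-u|B_Y,\tag{2.1}$$
$$\theta G(x)+(1-\theta)G(u)\subseteq G(\theta x+(1-\theta)u)+|x-u|\,\omega(|x-u|)B_Y.\tag{2.2}$$

**Remark 2.1** Inclusion (2.2) is paraconvexity in the original sense of Rolewicz [13, 14]. Taking $x=u$ shows that the values are convex. The definition in [4] has an additional factor $\min\{\theta,1-\theta\}$, so our existence results also apply to that definition. Our necessity results refer to (2.2). Every mapping with convex values that satisfies (2.1) also satisfies (2.2) with $\omega\equiv L$, and is 1-paraconvex in the sense of [4].

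**Definition 2.3** For $1<p\le2$, the space $Y$ is *$p$-smoothable* if some equivalent norm satisfies, for some $S>0$,
$$\|y+v\|^p+\|y-v\|^p\le2\|y\|^p+2S\|v\|^p,\qquad\forall y,v\in Y.\tag{2.3}$$
For $1\le p\le2$, the space $Y$ *contains $\ell_p^k$ uniformly* if there is $D$ such that for every $k$ some linear map $\iota:\ell_p^k\to Y$ satisfies $\|a\|\le\|\iota a\|\le D\|a\|$. For $p=1$ this is equivalent to $Y$ having trivial type.

We use the following standard facts.

**Lemma 2.1** ([15–17])

(i) *If (2.3) holds, then $Y$ is reflexive, and $\|\cdot\|^p$ has a Fréchet derivative which is $(p-1)$-Hölder on $Y$.*

(ii) *Inequality (2.3) holds with $p=2$ if and only if $\|z+w\|^2+\|z-w\|^2\ge2\|z\|^2+2S^{-1}\|w\|^2$ for all $z,w\in Y^*$.*

(iii) *For $1<p<\infty$, the spaces $L_p$, $\ell_p$ and the Schatten class $S_p$ are $\min\{p,2\}$-smoothable.*

(iv) *(Dvoretzky) Every infinite dimensional Banach space contains $\ell_2^k$ uniformly.*

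## 3 A renorming of the space of linear operators

In this section, the norm of $Y$ satisfies (2.3) with $p=2$, and constants depend only on $n$ and $S$. Put $Z=Y^*$ and $\kappa=1/S$. We identify $Z^n$ with the linear operators $J:X\to Z$, normed by $\|J\|^2=\sum_i\|Je_i\|^2$. It is the dual of the space $\mathcal L(X,Y)$ under the pairing $\langle J,A\rangle=\sum_i\langle Je_i,Ae_i\rangle$, which does not depend on the orthonormal basis. On $\mathcal L(X,Y)$, the symbol $\|\cdot\|$ denotes the operator norm.

For $J,H\in Z^n$ and a function $g$, define
$$\Delta_Hg(J)=g(J+H)+g(J-H)-2g(J),$$
$$[H]_J=\sup\{d(Hv,J(X)):\ v\in\ker J,\ |v|\le1\}.$$
Thus $[H]_J$ measures how strongly $H$ raises the rank of $J$ to first order. We construct a norm that has a corner in every such direction.

**Lemma 3.1** *There is an equivalent norm $N$ on $Z^n$ such that $N(JO)=N(J)$ for every orthogonal $O:X\to X$, and, for all $J,H\in Z^n$,*
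$$\Delta_HN^2(J)\ge c\big(\|H\|^2+\|J\|\,[H]_J\big),\tag{3.1}$$
$$\Delta_HN(J)\ge c\,[H]_J.\tag{3.2}$$

*Proof* For an equivalent norm, (3.1) implies (3.2). This is clear for $J=0$. For $J\ne0$, convexity gives
$$\Delta_HN(J)\ge\lim_{t\downarrow0}\frac{\Delta_{tH}N(J)}t=\frac1{2N(J)}\lim_{t\downarrow0}\frac{\Delta_{tH}N^2(J)}t\ge c[H]_J.$$
Since $[HO]_{JO}=[H]_J$, inequality (3.1) is preserved when $N^2(JO)$ is averaged over the orthogonal group. So it suffices to find an equivalent norm satisfying (3.1).

We use induction on $n$. For $n=1$ we have $\|J\|[H]_J=0$, and the given norm works. Let $n\ge2$, and let $N_0\le\|\cdot\|$ be an equivalent norm on $Z^{n-1}$ satisfying (3.2).

*Step 1: Schur complements.* Let $1\le i\le n$ and $y\in B_Y$. For $J$ with $\langle Je_i,y\rangle>0$, put
$$\Pi_Jz=z-\frac{\langle z,y\rangle}{\langle Je_i,y\rangle}Je_i,\qquad \Sigma_{i,y}(J)=(\Pi_JJe_j)_{j\ne i}\in Z^{n-1}.$$
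Write $\Sigma=\Sigma_{i,y}$ and let $\Sigma'$ be its derivative. We claim that
$$[\Sigma'(J)H]_{\Sigma(J)}\ge[H]_J.\tag{3.3}$$
For $v\in X$, let $\hat v\in\mathbb R^{n-1}$ be obtained by deleting the $i$th coordinate. Since $\Pi_JJe_i=0$, we have $\Sigma(J)\hat v=\Pi_JJv$. Suppose that $Jv=0$ and $|v|\le1$. Then $\Sigma(J)\hat v=0$, $|\hat v|\le1$, and
$$\Sigma(J+tH)\hat v=t\,\Pi_{J+tH}Hv.$$
Hence $(\Sigma'(J)H)\hat v=\Pi_JHv\in Hv+J(X)$. The range of $\Sigma(J)$ lies in $J(X)$, so (3.3) follows.

*Step 2: gluing.* Let $m(J)=\max_i\|Je_i\|$. For $J\ne0$, call $(i,y)$ admissible if $y\in B_Y$ and $\langle Je_i,y\rangle>m(J)/2$. Put $g(0)=0$ and
$$g(J)=\sup\big\{24\sqrt n\,\langle Je_i,y\rangle+N_0(\Sigma_{i,y}(J)):\ (i,y)\text{ admissible}\big\}.$$
For admissible pairs, $N_0(\Sigma_{i,y}(J))\le3\sqrt n\,m(J)$. Therefore
$$24\sqrt n\,m(J)\le g(J)\le27\sqrt n\,m(J),$$
and only pairs with $\langle Je_i,y\rangle\ge\frac34m(J)$ matter in the supremum. The supremum is attained, because $B_Y$ is weakly compact and the expression depends on $y$ only through the numbers $\langle Je_j,y\rangle$.

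If $\|H\|\le m(J)/8$, a maximizing pair for $J$ remains admissible for $J+tH$, $|t|\le1$. On this segment the first two derivatives of the corresponding $\Sigma$ are bounded by $C$ and $C/\|J\|$. In particular, $g$ is continuous. It is also even and positively homogeneous. By Taylor's formula, (3.2) for $N_0$, and (3.3),
$$\Delta_Hg(J)\ge\Delta_H(N_0\circ\Sigma)(J)\ge\Delta_{\Sigma'(J)H}N_0(\Sigma(J))-C\frac{\|H\|^2}{\|J\|}\ge c[H]_J-C\frac{\|H\|^2}{\|J\|}.$$

*Step 3: convexity.* Put $Q=\|\cdot\|^2+\epsilon g^2$. We have $\Delta_H(g^2)(J)\ge2g(J)\Delta_Hg(J)$ and, by Lemma 2.1(ii), $\Delta_H\|\cdot\|^2(J)\ge2\kappa\|H\|^2$. For a small fixed $\epsilon>0$, it follows that
$$\Delta_HQ(J)\ge\kappa\|H\|^2+c\|J\|[H]_J\tag{3.4}$$
whenever $\|H\|\le m(J)/8$. At $J=0$, (3.4) holds for every $H$.

For arbitrary $J$ and $H$, the continuous function $t\mapsto Q(J+tH)-\frac\kappa2t^2\|H\|^2$ thus has nonnegative second differences at each point for all small steps. Hence it is convex. So $Q$ is convex and $\Delta_HQ(J)\ge\kappa\|H\|^2$. Convexity and (3.4) also give $\Delta_HQ(J)\ge t^{-1}\Delta_{tH}Q(J)\ge c\|J\|[H]_J$ for small $t>0$. Therefore $\sqrt Q$ is an equivalent norm satisfying (3.1). □

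**Theorem 3.1** *There is an equivalent norm $|||\cdot|||$ on $\mathcal L(X,Y)$ such that $\Phi=\frac12|||\cdot|||^2$ has a Lipschitz derivative $\Phi':\mathcal L(X,Y)\to Z^n$, and, for some $c_0\in(0,1]$,*
$$|A^*w|\ge c_0\|A\|\,\|w\|\qquad\text{for all }A\in\mathcal L(X,Y)\text{ and }w\in\Phi'(A)(X).\tag{3.5}$$

*Proof* Let $|||\cdot|||$ be dual to the norm $N$ of Lemma 3.1. By (3.1) and Lemma 2.1, $\Phi'$ exists and is Lipschitz. By homogeneity, assume $|||A|||=1$. Then $J=\Phi'(A)$ satisfies $N(J)=\langle J,A\rangle=1$.

For every orthogonal $O$,
$$\operatorname{tr}(A^*JO)=\langle JO,A\rangle\le N(JO)=1=\operatorname{tr}(A^*J).$$
Hence $A^*J$ is symmetric and positive semidefinite. Choose an orthonormal basis with $A^*Jv_k=\lambda_kv_k$ and $\lambda_1\ge\dots\ge\lambda_n\ge0$. Then $\sum_k\lambda_k=1$.

Fix $k$, let $P$ be the orthogonal projection onto $\operatorname{span}\{v_j:j<k\}$, and put $H=J(I-P)$. Since $2P-I$ is orthogonal, $N(JP\pm H)=1$. Also $N(JP)\ge\langle JP,A\rangle\ge1-n\lambda_k$. By (3.2),
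$$2n\lambda_k\ge\Delta_HN(JP)\ge c\,d\big(Jv_k,\operatorname{span}\{Jv_j:j<k\}\big).$$
Thus $Jv_k=\sum_{j<k}\beta_jJv_j+\rho$ with $\|\rho\|\le C\lambda_k$. Apply $A^*$ and take the component along $v_j$, $j<k$. This gives $|\beta_j|\lambda_j\le C\lambda_k$.

Induction on $k$ now yields $\|Jv_k\|\le C\lambda_k$ for all $k$. For $w=\sum_kt_kJv_k$, we conclude that
$$\|w\|\le C\sum_k|t_k|\lambda_k\le C|A^*w|.\qquad□$$

**Remark 3.1** The operator $A$ may be arbitrarily close to an operator of lower rank. Inequality (3.5) says that $A^*$ is nevertheless uniformly bounded below on the whole range of $\Phi'(A)$.

## 4 Selections of paraconvex set-valued mappings

**Theorem 4.1** *Let $r>0$, let $G$ be of class $(L,\omega)$ on $\bar x+5rB$, and let $\bar y\in G(\bar x)$. In each case below, $G$ has a continuous selection $f$ on $\bar x+rB$ with $\|f(x)-\bar y\|\le C(L+\omega(r))r$ and with the stated property. The constant $C$ depends only on $n$ and $Y$.*

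(i) *If $Y$ is 2-smoothable, then for $x\ne u$,*
$$\|f(x)-f(u)\|\le C|x-u|\Big(L^2+\int_{|x-u|/4}^r\omega(t)^2\,\frac{dt}t\Big)^{1/2}.$$
*In particular, $f$ is Lipschitz when $\omega$ is 2-Dini.*

(ii) *If $1<p\le2$, $Y$ is $p$-smoothable and $\omega$ is $p$-Dini, then $f\in W^{1,q}(\operatorname{int}(\bar x+rB);Y)$ for every $q<\infty$.*

(iii) *If $Y$ is arbitrary and $\omega$ is 1-Dini, then $f$ is Lipschitz and of class $C^1$.*

By translation and scaling, we may assume that $\bar x=0$ and $r=1$. In (i) and (ii) we may also assume (2.3). All three parts use the following construction.

For $k\ge0$, put
$$s_k=2^{-k},\qquad D_k=(1+4s_k)B,\qquad D_k'=(1+3s_k)B,$$
$$\varepsilon_k=4\omega(s_k)+5Ls_k,\qquad\eta_k=\sum_{j\le k}2^{j-k}\varepsilon_j.$$
Then $\varepsilon_k\le\eta_k\le2\varepsilon_0$. By Young's inequality, for $p\ge1$,
$$\sum_{j\le k}\eta_j^p\le2^p\sum_{j\le k}\varepsilon_j^p\le C\Big(L^p+\int_{s_{k+1}}^1\omega(t)^p\,\frac{dt}t\Big).\tag{4.1}$$
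Fix a smooth even probability density $\varphi$ supported in the interior of $\frac12B$, and let $\varphi_k(h)=s_k^{-n}\varphi(h/s_k)$. Fix also $C_0\ge2$.

We construct smooth mappings $y_k:D_k\to Y$ with
$$d(y_k(x),G(x))\le\varepsilon_ks_k,\qquad x\in D_k.\tag{4.2}$$
Start with $y_0\equiv\bar y$. Given $y_k$, partition $D_k'$ into finitely many Borel cells $Q$ of diameter at most $s_k/2$. In each cell choose $a_Q\in Q$ and a vector $u_Q$ with
$$y_k(a_Q)+u_Q\in G(a_Q),\qquad\|u_Q\|\le C_0\varepsilon_ks_k.\tag{4.3}$$
Let $u_k=u_Q$ on $Q$. By (2.1), the cells can be taken so small that $d(y_k(x)+u_k(x),G(x))\le5Ls_{k+1}^2$ on $D_k'$, whatever the choices in (4.3). On $D_{k+1}$, define
$$y_{k+1}=\varphi_k*(y_k+u_k),\qquad\bar A_k=\varphi_k*Dy_k,\qquad H_k=D(\varphi_k*u_k).$$
Thus $Dy_{k+1}=\bar A_k+H_k$.

**Lemma 4.1** *Inequality (4.2) holds for all $k$. For some $C_1=C_1(n,C_0)$,*
$$\|H_k\|\le C_1\varepsilon_k,\qquad\|D^2y_k\|\le C_1\eta_k/s_k.\tag{4.4}$$
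*On $B$, the sequence $y_k$ converges to a continuous selection $f$ of $G$, and $\|f-y_k\|\le C\varepsilon_0s_k$.*

*Proof* Put $z=y_k+u_k$. Since $\varphi$ is even, $y_{k+1}(x)$ is an average of the points $\frac12(z(x+h)+z(x-h))$ with $|2h|\le s_k$. By (2.2) and the convexity of $G(x)$,
$$d(y_{k+1}(x),G(x))\le5Ls_{k+1}^2+s_k\omega(s_k)\le\varepsilon_{k+1}s_{k+1}.$$
Differentiating the kernel gives $\|H_k\|\le C\varepsilon_k$ and $\sup\|D^2y_{k+1}\|\le\sup\|D^2y_k\|+C\varepsilon_k/s_k$. This proves (4.4). Since $\varphi$ is even, (4.3) and (4.4) give $\|y_{k+1}-y_k\|\le C\eta_ks_k$. The rest follows from (4.2) and the closedness of the values. □

The next lemma shows that the correction in (4.3) can be taken in a prescribed subspace when $Dy_k$ is large.

**Lemma 4.2** *Let $\Phi$ and $c_0$ be as in Theorem 3.1. Take $C_0=10/c_0$ and put*
$$K=\big(2L+2C_1\varepsilon_0+5\varepsilon_0\big)/c_0.$$
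*Let $a\in D_k'$ and $A=Dy_k(a)$, with $\|A\|\ge K$. Then there is $u\in G(a)-y_k(a)$ such that $\|u\|\le C_0\varepsilon_ks_k$ and $\langle w,u\rangle=0$ for all $w\in W:=\Phi'(A)(X)$.*

*Proof* Write $\delta=\varepsilon_ks_k$ and $t=5\delta/(c_0\|A\|)$. Then $t\le s_k$. Let $w\in W$ with $\|w\|=1$. By (3.5), there is $v\in X$ with $|v|=t$ and $\langle w,Av\rangle\ge5\delta$.

Since $a+v\in D_k$, (4.2) and (2.1) give $z\in G(a)$ with $\|z-y_k(a+v)\|\le2\delta+Lt$. By (4.4),
$$\|z-y_k(a)-Av\|\le2\delta+(L+C_1\varepsilon_0)t\le2\delta+\tfrac12c_0\|A\|t=\tfrac92\delta.$$
Hence $\langle w,z-y_k(a)\rangle>0$ and $\|z-y_k(a)\|\le C_0\delta$.

Consider the convex set $V=(G(a)-y_k(a))\cap C_0\delta B_Y$. We have shown that every nonzero $w\in W$ is positive at some point of $V$. So the image of $V$ in the finite dimensional space $W^*$ lies in no closed half-space bounded by a hyperplane through the origin. By the separation theorem, this image contains $0$. □

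*Proof of Theorem 4.1* (i) Take $C_0=10/c_0$. Choose $u_Q$ by Lemma 4.2 whenever $\|Dy_k(a_Q)\|\ge K$, and arbitrarily subject to (4.3) otherwise. Let $m_k=\sup_{D_k}\Phi(Dy_k)$, so that $m_0=0$.

Fix $x\in D_{k+1}$ and consider the cells $Q$ that meet $x+\frac12s_kB$. For these cells, (4.4) gives
$$\|Dy_k(a_Q)-\bar A_k(x)\|\le C\eta_k.\tag{4.5}$$
If one of them has $\|Dy_k(a_Q)\|<K$, then $\|Dy_{k+1}(x)\|\le K+C\eta_k\le C\varepsilon_0$.

Otherwise, $\langle\Phi'(Dy_k(a_Q))\xi,u_Q\rangle=0$ for all these cells and all $\xi\in X$. Therefore
$$\langle\Phi'(\bar A_k(x)),H_k(x)\rangle=\sum_Q\int_Q\Big\langle\big[\Phi'(\bar A_k(x))-\Phi'(Dy_k(a_Q))\big]\nabla\varphi_k(x-z),\,u_Q\Big\rangle\,dz.$$
Since $\Phi'$ is Lipschitz, (4.3) and (4.5) bound this by $C\eta_k\varepsilon_k$. Convexity gives $\Phi(\bar A_k(x))\le m_k$. Hence
$$\Phi(Dy_{k+1}(x))\le m_k+C\eta_k\varepsilon_k+C\|H_k(x)\|^2\le m_k+C\eta_k^2.$$

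Combining the two cases, $m_{k+1}\le\max\{C\varepsilon_0^2,\ m_k+C\eta_k^2\}$. Thus $m_k\le C\sum_{j\le k}\eta_j^2$. Given distinct $x,u\in B$, choose $k\ge0$ with $s_k<|x-u|\le2s_k$. Lemma 4.1 gives
$$\|f(x)-f(u)\|\le C(\sqrt{m_k}+\varepsilon_0)|x-u|.$$
Now apply (4.1), noting that $s_{k+1}\ge|x-u|/4$.

(ii) Take $C_0=2$ and arbitrary corrections satisfying (4.3). Fix an integer $m\ge1$ and put
$$\Psi(A)=\Big(1+\sum_i\|Ae_i\|^p\Big)^m,\qquad E_k=\int_{D_k}\Psi(Dy_k).$$
In this part, constants may depend on all the data. By Lemma 2.1(i), whenever $\|A'-A\|\le C$ we have
$$\Psi(A')+\|\Psi'(A')\|\le C\Psi(A),\qquad\|\Psi'(A')-\Psi'(A)\|\le C\Psi(A)\|A'-A\|^{p-1}.$$
Together with Jensen's inequality, this gives
$$E_{k+1}\le(1+C\varepsilon_k^p)E_k+\int_{D_k'}\int_{D_{k+1}}\big\langle\Psi'(\bar A_k(x))\nabla\varphi_k(x-z),\,u_k(z)\big\rangle\,dx\,dz.$$

If $|z|\le1+s_k$, then $\int_{D_{k+1}}\nabla\varphi_k(x-z)\,dx=0$. We may then subtract $\Psi'(Dy_k(z))$ from $\Psi'(\bar A_k(x))$, so the inner integral is at most $C\eta_k^p\Psi(Dy_k(z))$. The remaining points $z$ form a set of measure at most $Cs_k$, and $\|Dy_k\|\le C(k+1)$ by (4.4). Consequently,
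$$E_{k+1}\le(1+C\eta_k^p)E_k+Cs_k(k+1)^{mp}.$$
By (4.1), the sequence $E_k$ is bounded. Since $Y$ is reflexive, a subsequence of $Dy_k$ converges weakly in $L^{mp}(B;Y^n)$. Thus $f\in W^{1,mp}$, and $m$ is arbitrary.

(iii) Take $C_0=2$. By (4.4), $\|Dy_{k+1}-Dy_k\|\le C\eta_k$ on $B$, and this is summable by (4.1). □

**Corollary 4.1** *Let $Y$ be 2-smoothable, $\omega$ be 2-Dini, and $G$ be of class $(L,\omega)$ on $\bar x+5rB$. Put $\Lambda=(L^2+\int_0^r\omega(t)^2\,dt/t)^{1/2}$. Then every $l$-Lipschitz selection $g$ of $G$ on a nonempty closed set $E\subseteq\bar x+rB$ extends to a $C(l+\Lambda)$-Lipschitz selection on $\bar x+rB$, where $C=C(n,Y)$.*

*Proof* Take a Whitney cover of $(\bar x+rB)\setminus E$ by balls $x_i+r_iB$ of bounded overlap, with $x_i\in\bar x+rB$ and $r_i=d(x_i,E)/4$. Let $\chi_i$ be a subordinate partition of unity with Lipschitz constants at most $C/r_i$. Let $a_i\in E$ be nearest to $x_i$, and choose $z_i\in G(x_i)$ with $\|z_i-g(a_i)\|\le4Lr_i$.

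Theorem 4.1(i) gives $C\Lambda$-Lipschitz selections $f_i$ on $x_i+r_iB$ with $\|f_i-z_i\|\le C\Lambda r_i$. On overlapping balls, $\|f_i-f_j\|\le C(l+\Lambda)r_i$. Hence $f=\sum_i\chi_if_i$ is a selection off $E$ which is locally $C(l+\Lambda)$-Lipschitz. Moreover, $\|f(x)-g(a)\|\le C(l+\Lambda)|x-a|$ for $a\in E$. Setting $f=g$ on $E$ completes the proof. □

**Remark 4.1** Under the assumptions of Corollary 4.1, every point of the graph over $\bar x+rB$ lies on a $C\Lambda$-Lipschitz selection. Two-point sets $E$ give a consequence for set optimization over $\Omega\subseteq\bar x+rB$ with a pointed convex ordering cone. A point $(u,v)$ of the graph with $u\in\Omega$ is a Pareto minimizer if and only if $v$ is minimal in $G(u)$ and in $f(\Omega)$ for every Lipschitz selection $f$ with $f(u)=v$.

**Remark 4.2** Taking $\omega\equiv L$ in Theorem 4.1(i) covers every Lipschitz mapping from a ball of $\mathbb R^n$ to the nonempty closed convex subsets of a 2-smoothable space. Such a mapping has local selections with modulus of continuity $O(t\sqrt{\log(1/t)})$.

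**Remark 4.3** The assumption $\dim X<\infty$ cannot be dropped. Let $Y=\ell_p$ with $2<p<\infty$, and let $G$ be the inverse of the quotient map by an uncomplemented closed subspace. Then $G$ is Lipschitz and $\omega=0$. A local Lipschitz selection would have a Gâteaux derivative at some point [8, Chapter 6]. This derivative would be a bounded linear right inverse of the quotient map, which is impossible.

## 5 Sharpness of the Dini conditions

In this section, $1\le p\le2$ and $1/p+1/p'=1$. We regard $\ell_p^k(\mathbb C)$ as a real space, paired with $\ell_{p'}^k(\mathbb C)$ by $\operatorname{Re}\sum_j\bar q_jy_j$.

**Lemma 5.1** *There is an absolute constant $L_0\ge1$ with the following property. Let $\omega$ be a modulus which is not $p$-Dini, and let $M\ge4$ be an integer. Then there are $N\in\mathbb N$ and $F:\mathbb R^2\rightrightarrows\ell_p^{NM}(\mathbb C)$ of class $(L_0,\omega)$, with values in the unit ball, such that*
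$$\int\chi\,\big(\|\partial_1y\|+\|\partial_2y\|\big)\ge\tfrac14M^{1/p}.\tag{5.1}$$
*Here $y$ is any $W^{1,1}$ selection of $F$ on an open set $U$, and $\chi\in C_c^\infty(U)$ is any probability density with $\int|\nabla\chi|\le M$.*

*Proof* Let $\varphi$ be as in Section 4, with $n=2$. Put
$$C_\varphi=\int|\nabla\varphi|,\qquad R=M^2,\qquad\Gamma=8(1+C_\varphi)R^2,\qquad\beta^{-1}=2\big(C_\varphi(2R+3)^2+2\big).$$
The modulus $\omega_1=\min\{\beta\omega,1/M\}$ is not $p$-Dini.

*Step 1: scales.* For $t_m=(2\Gamma)^{-m}$, the series $\sum_m\omega_1(t_m)^p$ diverges. Discard the indices $m\ge1$ with $\omega_1(t_m)<\frac12\omega_1(t_{m-1})$. In each partial sum the discarded terms contribute at most half the total, up to an additive constant. So the remaining series still diverges.

List the remaining scales with $m\ge1$ as $T_1>T_2>\cdots$, and put $b_k=\omega_1(T_k)$. Then
$$T_1\le\frac1{4M},\qquad T_k\le\frac{T_{k-1}}{2\Gamma},\qquad\frac{b_k}{T_k}\ge\Gamma\,\frac{b_{k-1}}{T_{k-1}}.\tag{5.2}$$
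Choose $N$ such that $M^p\le\sum_{k\le N}b_k^p\le2M^p$.

*Step 2: the mapping.* Let $\alpha=2\pi/M$, $d_j=(\cos j\alpha,\sin j\alpha)$ and $\nu_j=(-\sin j\alpha,\cos j\alpha)$, with $j$ taken modulo $M$. For $q=(q_{k,j})\in\ell_{p'}^{NM}(\mathbb C)$, set $\sigma_0=0$ and
$$\tau_k(x,q)=\max_j\Big\{\sigma_{k-1}(x+RT_kd_j,q)+b_kT_k\operatorname{Re}\big(\bar q_{k,j}e^{i\langle\nu_j,x\rangle/T_k}\big)\Big\},$$
$$\sigma_k(x,q)=\int\tau_k(x+T_kh,q)\,\varphi(h)\,dh.$$
The function $\sigma_k(x,\cdot)$ is sublinear and depends only on $q^k=(q_{l,j})_{l\le k}$. Let $F(x)$ be the compact convex set with support function $\sigma_N(x,\cdot)$. It lies in the unit ball because $\sum_kb_kT_k\le1$. Below, all derivatives are taken in $x$.

*Step 3: second derivatives.* Let $h_k$ be the supremum of $\|D^2\sigma_k(x,q)\|$ over all $x$ and $\|q\|\le1$. For such $q$, the function $\tau_k-\sigma_{k-1}$ is $(RT_kh_{k-1}+b_k)$-Lipschitz. Hence
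$$h_k\le(1+C_\varphi R)h_{k-1}+C_\varphi b_k/T_k.$$
By induction and (5.2),
$$h_k\le2C_\varphi b_k/T_k,\qquad RT_kh_{k-1}\le b_k/R.\tag{5.3}$$

*Step 4: Lipschitz continuity.* We prove by induction that $|\nabla\sigma_k(x,q)|\le K_k\|q^k\|$, where
$$K_0=1,\qquad K_k^2=K_{k-1}^2\big(1+(17b_k/M)^p\big)^{1/p}.$$
Let $\|q^k\|=1$ and $\mu=\max_j|q_{k,j}|$. At a point of differentiability of $\tau_k$, let $j$ attain the maximum. Then
$$\nabla\tau_k=a+\lambda\nu_j,\qquad a=\nabla\sigma_{k-1}(x+RT_kd_j,q),\qquad|\lambda|\le b_k\mu.$$
Compare the index $j$ with $j\pm1$. Taylor's formula and (5.3) give
$$\langle a,d_{j\pm1}-d_j\rangle\le2b_k/R+2RT_kh_{k-1}\le4/M^2.$$
Now $d_{j\pm1}-d_j=(\cos\alpha-1)d_j\pm(\sin\alpha)\nu_j$, $\sin\alpha\ge4/M$ and $\tan(\alpha/2)\le\alpha$. Therefore
$$|\langle a,\nu_j\rangle|\le\alpha|a|+1/M\le8K_{k-1}/M.$$
So the new oscillation is almost orthogonal to the previous gradient. Since $b_k\le1/M$ and $K_{k-1}\ge1$,
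$$|\nabla\tau_k|^2\le K_{k-1}^2\big(\|q^{k-1}\|+17b_k\mu/M\big)\le K_k^2.$$
The last step is Hölder's inequality, as the pair $(\|q^{k-1}\|,\mu)$ has $\ell_{p'}$ norm at most 1. Averaging preserves the bound. Finally, $K_N^2\le\exp(2\cdot17^2)=:L_0^2$, which proves (2.1).

*Step 5: paraconvexity.* Fix $\|q\|\le1$. Let $a_k(t)$ be the supremum, over all discs of radius $t$, of the uniform distance on the disc from $\sigma_k(\cdot,q)$ to the affine functions. The maximum of finitely many translates of an affine function is affine, and averaging with $\varphi$ preserves affine functions. Hence
$$a_k(t)\le a_{k-1}\big(t+(R+1)T_k\big)+b_kT_k.$$
Given $t>0$, let $k$ be the number of indices $l\le N$ with $T_l>t$. Then $\sum_{l>k}T_l\le2t$, and $b_l\le\omega_1(t)$ for $l>k$. By (5.3), $h_k\le2C_\varphi\omega_1(t)/t$. Therefore
$$a_N(t)\le\tfrac12h_k(2R+3)^2t^2+2t\omega_1(t)\le\tfrac12t\omega(t).$$
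With $t=|x-u|$, it follows that
$$\theta\sigma_N(x,q)+(1-\theta)\sigma_N(u,q)\le\sigma_N(\theta x+(1-\theta)u,q)+t\omega(t).$$
This is (2.2) in terms of support functions.

*Step 6: selections.* Suppose that $q$ is supported in the $k$th block. Then $\sigma_{k-1}(\cdot,q)=0$. Since $\frac12T_k+\sum_{l>k}(R+1)T_l\le T_k$,
$$\sigma_N(x,q)\le b_kT_k\sup_{|x'-x|\le T_k}\max_j\operatorname{Re}\big(\bar q_{k,j}e^{i\langle\nu_j,x'\rangle/T_k}\big).$$
Apply this first with arbitrary $|q_{k,j}|\le1$, and then with $q_{k,j}=-e^{i\langle\nu_j,x\rangle/T_k}$. Since $\cos1>\frac12$, every selection $y$ satisfies
$$\sum_j|y_{k,j}(x)|\le b_kT_k,\qquad\sum_j\operatorname{Re}\big(e^{-i\langle\nu_j,x\rangle/T_k}y_{k,j}(x)\big)\ge\tfrac12b_kT_k.$$
Multiply the second inequality by $\chi$, and integrate the $j$th term by parts in the direction $\nu_j$. Using the first inequality, we get
$$\tfrac12b_k\le\int\chi\sum_j|\partial_{\nu_j}y_{k,j}|+Mb_kT_k.$$
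The last term is at most $b_k/4$. Multiply by $b_k^{p-1}$ and sum over $k\le N$. Hölder's inequality gives
$$\tfrac14\sum_kb_k^p\le\Big(M\sum_kb_k^p\Big)^{1/p'}\int\chi\,\big(\|\partial_1y\|+\|\partial_2y\|\big).$$
Since $\sum_kb_k^p\ge M^p$, this proves (5.1). □

**Theorem 5.1** *Let $n\ge2$ and $1\le p\le2$. Suppose that $Y$ contains $\ell_p^k$ uniformly and that the modulus $\omega$ is not $p$-Dini. Then there is $G:\mathbb R^n\rightrightarrows Y$ of class $(1,\omega)$, with compact convex values, which has neither a Lipschitz selection nor a $W^{1,1}$ selection on any nonempty open set.*

*Proof* It suffices to treat $n=2$. For larger $n$, ignore the other coordinates and use Fubini's theorem.

Let $F_m:\mathbb R^2\rightrightarrows E_m$ be given by Lemma 5.1 with $M=16^m$, $m\ge1$. Every closed subspace of $Y$ of finite codimension $d$ contains $\ell_p^k$ with the same constant as $Y$. Indeed, in a copy of $\ell_p^{k(d+1)}$, each block of $d+1$ coordinates supports a nonzero vector of that subspace.

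We can therefore use Mazur's construction of basic sequences. Choose inductively linear maps $\iota_m:E_m\to Y$ with $\|a\|\le\|\iota_ma\|\le D\|a\|$, where $D\ge1$ is independent of $m$. After choosing $\iota_m$, fix finitely many unit functionals that are $\frac12$-norming for $\sum_{l\le m}\iota_lE_l$, and place all later ranges in their kernels. The coordinate maps $\pi_m:Y_0\to E_m$ on the closed span $Y_0$ of all the ranges then have norm at most 4. Define
$$G(x)=\frac1{DL_0}\Big\{\sum_{m\ge1}2^{-m}\iota_ma_m:\ a_m\in F_m(x)\Big\}.$$
This mapping has compact convex values and is of class $(1,\omega)$.

Suppose that $f$ is a Lipschitz or $W^{1,1}$ selection of $G$ on an open disc $U$. It takes values in $Y_0$. So $y=DL_02^m\pi_mf$ is a $W^{1,1}$ selection of $F_m$. For a fixed probability density $\chi\in C_c^\infty(U)$, the left side of (5.1) is at most $C2^m$. For all large $m$, Lemma 5.1 says that it is at least $4^m/4$. This is a contradiction. □

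We say that $(Y,\omega)$ has the *Lipschitz selection property* if, for every $L>0$, every mapping of class $(L,\omega)$ on $5B$ has a Lipschitz selection on $B$. The *Sobolev selection property* is defined in the same way, with a selection belonging to $W^{1,q}$ for all $q<\infty$.

**Corollary 5.1** *Let $n\ge2$ and let $\omega$ be a modulus.*

(i) *If $Y$ is infinite dimensional and 2-smoothable, each of the two properties holds if and only if $\omega$ is 2-Dini.*

(ii) *If $1<p<2$, and $Y$ is $p$-smoothable and contains $\ell_p^k$ uniformly, the Sobolev selection property holds if and only if $\omega$ is $p$-Dini. This condition is also necessary for the Lipschitz selection property.*

(iii) *If $Y$ contains $\ell_1^k$ uniformly, each of the two properties holds if and only if $\omega$ is 1-Dini.*

*Proof* Combine Theorems 4.1 and 5.1, using Lemma 2.1(iv) for (i). □

**Example 5.1** Let $n\ge2$, $a>0$ and $\omega(t)=(a+\log^+(1/t))^{-a}$. This modulus is $p$-Dini exactly when $ap>1$. Let $Y=L_p[0,1]$.

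- For $2\le p<\infty$, the Lipschitz selection property holds exactly when $a>\frac12$.
- For $p=1$ or $p=\infty$, it holds exactly when $a>1$.
- For $1<p<2$, the Sobolev selection property holds exactly when $a>1/p$.

In particular, the 2-Dini condition guarantees Lipschitz selections into $L_p[0,1]$ if and only if $2\le p<\infty$.

## 6 Conclusion

For Lipschitz paraconvex mappings on $\mathbb R^n$, $n\ge2$, the geometry of the target determines how much paraconvexity a regular selection requires. We found the exact condition for Lipschitz selections when the target is infinite dimensional and 2-smoothable or has trivial type. We also found the exact condition for Sobolev selections into every $L_p[0,1]$.

Two questions are not settled here. For $1<p<2$, we do not know whether the $p$-Dini condition gives Lipschitz selections into $L_p$, since Step 3 of Lemma 3.1 needs quadratic uniform convexity of the dual. We also do not determine the optimal conditions when the error in (2.2) carries the factor $\min\{\theta,1-\theta\}$.

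## References

1. Ioffe, AD: Nonsmooth analysis: differential calculus of nondifferentiable mappings. Trans. Am. Math. Soc. **266**, 1-56 (1981)
2. Pang, CHJ: Generalized differentiation with positively homogeneous maps: applications in set-valued analysis and metric regularity. Math. Oper. Res. **36**, 377-397 (2011)
3. Gaydu, M, Geoffroy, MH, Marcelin, Y: Prederivatives of convex set-valued maps and applications to set optimization problems. J. Glob. Optim. **64**, 141-158 (2016)
4. Huang, H, Ning, J: Prederivatives of gamma paraconvex set-valued maps and Pareto optimality conditions for set optimization problems. J. Inequal. Appl. (2017)
5. Artstein, Z: Extensions of Lipschitz selections and an application to differential inclusions. Nonlinear Anal. **16**, 701-704 (1991)
6. Shvartsman, P: Barycentric selectors and a Steiner-type point of a convex body in a Banach space. J. Funct. Anal. **210**, 1-42 (2004)
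7. Fefferman, C, Shvartsman, P: Sharp finiteness principles for Lipschitz selections. Geom. Funct. Anal. **28**, 1641-1705 (2018)
8. Benyamini, Y, Lindenstrauss, J: Geometric Nonlinear Functional Analysis, vol. 1. Am. Math. Soc., Providence (2000)
9. Przesławski, K, Yost, D: Lipschitz retracts, selectors, and extensions. Mich. Math. J. **42**, 555-571 (1995)
10. Balashov, MV, Repovš, D: On the splitting problem for selections. J. Math. Anal. Appl. **355**, 277-287 (2009)
11. Messerschmidt, M: A pointwise Lipschitz selection theorem. arXiv:1611.08435
12. Uchiyama, A: A constructive proof of the Fefferman-Stein decomposition of BMO($\mathbb R^n$). Acta Math. **148**, 215-241 (1982)
13. Rolewicz, S: On $\gamma$-paraconvex multifunctions. Math. Jpn. **24**, 293-300 (1979)
14. Rolewicz, S: On $\alpha(\cdot)$-paraconvex and strongly $\alpha(\cdot)$-paraconvex functions. Control Cybern. **29**, 367-377 (2000)
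15. Ball, K, Carlen, EA, Lieb, EH: Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math. **115**, 463-482 (1994)
16. Deville, R, Godefroy, G, Zizler, V: Smoothness and Renormings in Banach Spaces. Longman, Harlow (1993)
17. Milman, VD, Schechtman, G: Asymptotic Theory of Finite Dimensional Normed Spaces. Lecture Notes in Mathematics, vol. 1200. Springer, Berlin (1986)
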